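# Site and Population Heterogeneity in Federated Transfer Learning: A Network Formula for the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated transfer learning borrows data across populations and institutions to fit a model for an underrepresented group. Its theory assumes that a population has the same regression coefficients at every institution. We remove this assumption. Coefficients are the sum of a sparse common vector, a sparse site effect and a sparse population effect. The covariate distribution is unknown and may differ in every cell of the site-by-population table. For linear regression we determine the minimax error up to logarithmic factors. The numbers of sites and populations may both grow, and the table of sample sizes is arbitrary, provided each cell is either empty or large enough to fit a sparse model. The rate is the value of a minimum-cost flow problem on the table. It shows that confounding between site and population costs an effective resistance, and that many small sites leave an error floor that further such sites cannot lower. The rate is attained with one round of summary statistics. The upper bound extends to generalized linear models with $O(\log\log N)$ rounds.

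## 1 Introduction

### 1.1 Motivation

Risk models often perform worst in the populations least represented in the training data. Li, Cai and Duan (2021) proposed to address this by integrating data in two directions at once, across populations and across healthcare institutions. Suppose the target model is $s$-sparse and differs from each source model in at most $h$ coordinates. Their federated estimator then attains the squared error

$$\frac{s\log p}{N}+\frac{h\log p}{N^{(0)}},\tag{1}$$

where $N$ is the total sample size and $N^{(0)}$ is the target sample size. According to (1), a target participant is equally valuable wherever that participant is recruited.

This conclusion assumes that coefficients do not depend on the site. The authors saw signs of site heterogeneity in their application and left it as an open problem. The difficulty is that site and population are confounded. In their data, 3653 of 5638 African American participants come from one site, and four of the seven sites contribute fewer than twenty each. A difference between populations can therefore be mistaken for a difference between hospitals. We ask how accurately a site can learn a model for each population, given the table that records who was recruited where.

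### 1.2 Related Work

Sparse transfer learning was developed by Bastani (2021), Li, Cai and Li (2022), Tian and Feng (2023) and Li et al. (2024). Maity, Sun and Banerjee (2022) and Huang et al. (2023) study many tasks with sparse deviations from a common vector. The latter obtain optimal rates under a balance condition on the sample sizes. Chakraborty and Maity (2026) study adaptation to unknown source biases. In all these papers the datasets carry a single index. Li and Zhang (2023) allow several indices and empty cells, but they assume a low-rank structure and comparable sample sizes.

In scalar two-way layouts, the link between variances and electrical resistance is classical (Tjur, 1991; Rücker, 2012; Jochmans and Weidner, 2019). With sparse high-dimensional effects, the relevant network changes with the number of coordinates considered, and two kinds of bias appear.

We use several known tools. Our algorithm builds on the Dantzig selector (Candès and Tao, 2007) and on debiasing weights (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). The idea of hiding a signal in an unknown covariance matrix follows Cai and Guo (2017). Xie and Huang (2026) give evidence that unknown covariances create a computational barrier for testing one linear functional. We also use moment matching (Cai and Low, 2011; Wu and Yang, 2020), which Kotekal and Gao (2024) applied to sparse mean shifts.

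### 1.3 Contributions and main results

We define a quantity $\Gamma$, computed by convex programming from the table of sample sizes and the sparsity levels. We prove that the minimax squared error lies between constant multiples of $\Gamma^2/\log^2p$ and $\Gamma^2\log p$. To our knowledge this is the first minimax characterization with both sparse site effects and sparse population effects.

When no site is much smaller than the site of interest, the formula adds two terms to (1). One is the cost of learning that site's own effect, and the other is an effective resistance. When a large biobank relies on many small clinics for its target participants, the formula contains further terms that do not decrease with the number of clinics. Our algorithm also has a parameter that trades running time for accuracy, and we give low-degree evidence that this trade-off is necessary.

## 2 Method

### 2.1 Problem set-up and notation

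There are sites $m=1,\dots,M$ and populations $k=0,\dots,K$. Cell $c=(m,k)$ contains $n_c\ge0$ observations $(X_c,y_c)$ with

$$y_c=X_c\beta_c+z_c,\qquad \beta_{mk}=\mu+\gamma_m+\delta_k\in\mathbb R^p.\tag{2}$$

The parameter space is

$$\Theta(s,g,h)=\Big\{\|\mu\|_0\le s,\ \max_m\|\gamma_m\|_0\le g,\ \max_k\|\delta_k\|_0\le h,\ \max_k\|\beta_{1k}\|_2\le R\Big\}.$$

The bound $R\ge1$ affects only the running time. The model of Li, Cai and Duan has no site effects $\gamma_m$.

We estimate the models $\theta_k=\beta_{1k}$ of all populations at site 1, including populations with no data there. The loss is the error for the worst-served population, $\max_k\|\hat\theta_k-\theta_k\|_2$. With $\bar\gamma_m=\gamma_m-\gamma_1$ we have $\beta_{mk}=\theta_k+\bar\gamma_m$.

Let $N_m$, $N^{(k)}$ and $N$ be the site, population and overall totals. Let $n_{\min}$ be the size of the smallest nonempty cell. Sums over cells run over nonempty cells. Put

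$$L=\log p,\qquad \ell=\min(K+1,M),\qquad \rho_m=\sqrt{gL/N_m}.$$

Thus $\rho_m$ is the accuracy with which site $m$ could learn its own effect if all other parameters were known.

For a vector $x$, $\mathcal H_j(x)$ keeps its $j$ largest entries in absolute value. We write $\|x\|_{(j)}=\|\mathcal H_j(x)\|_2$ and $|x|_{[j]}=\|\mathcal H_j(x)\|_1$. Let $U_j$ be the set of normalized nonzero $j$-sparse integer vectors with entries in $[-p,p]$. Then $|U_j|\le p^{3j}$, and rounding shows that $\max_{u\in U_j}\langle u,x\rangle\ge\|x\|_{(j)}/2$.

### 2.2 The site–population network

Form the bipartite graph whose vertices are the sites and populations and whose edges are the nonempty cells. A *flow* is a real array $w=(w_c)$ on the edges. Write

$$w_{+j}=\sum_mw_{mj},\qquad w_{m+}=\sum_jw_{mj},\qquad E_m(w)=\sum_j\frac{w_{mj}^2}{n_{mj}},\qquad E(w)=\sum_mE_m(w).$$

Since $\sum_cw_c\beta_c=\sum_jw_{+j}\theta_j+\sum_mw_{m+}\bar\gamma_m$, a unit flow from population $k$ to site 1 recovers $\theta_k$ exactly.

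Exact cancellation is not always needed. An effect with $g$ nonzero entries cannot disturb most of a set of $r\gg g$ coordinates. For each scale $r\in\{1,\dots,s\}$, we therefore let $W(k,r)$ be the set of flows satisfying

- $\sum_cw_c=1$;
- $w_{+j}=0$ for all $j\ne k$, if $r\le h$;
- $w_{m+}=0$ for all $m\ne1$, if $r\le g$.

Fix an integer $D\in[1,s]$, which controls the running time, and put $D_r=\min(D,r)$. The cost of a flow is

$$\Phi_{r,D}(w)=\sqrt{rL\,E(w)}+\sqrt{\frac r{D_r}}\sum_m\rho_m\sqrt{gL\,E_m(w)}+\sqrt{\frac gr}\sum_{m\ne1}\rho_m|w_{m+}|.\tag{3}$$

The first term is sampling error. The second is the bias from site effects acting through unknown covariances. The third is the bias from site effects that the flow does not cancel. Define

$$\Gamma_D=\max_{0\le k\le K}\ \max_{1\le r\le s}\ \min_{w\in W(k,r)}\Phi_{r,D}(w),\qquad \Gamma=\Gamma_s.\tag{4}$$

For $D=s$ the factor $\sqrt{r/D_r}$ equals one.

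### 2.3 The proposed algorithm

The algorithm alternates between fitting the site effects and correcting the population models, with one optimal flow for each scale. The letter $C$ denotes large constants, and $A\ge6$ is a large integer. Both are fixed in Appendix A.

**Algorithm 1.** Set $\varepsilon=\Gamma_D$, $\lambda=\ell s\sqrt{L/(Dn_{\min})}$, $d_*=C\sqrt L\,\varepsilon$, $d=R$ and $\hat\theta_k=0$.

*Preparation.* For each $k$ and each $r\le s$ that is a power of two, take the optimal flow $w\in W(k,r)$ of Lemma A.1. For each $u\in U_{D_r}$, use the designs alone to find vectors $a_c\in\mathbb R^{n_c}$ such that, with $\xi_c=X_c^\top a_c-w_cu$,

$$\|a_c\|_2\le\frac{C|w_c|}{\sqrt{n_c}},\qquad\|\xi_c\|_{(s)}\le C|w_c|\sqrt{\frac{sL}{n_c}},\qquad\sum_m\rho_m\Big\|\sum_j\xi_{mj}\Big\|_{(g)}\le C\sqrt{\frac{D_r}r}\,\Phi_{r,D}(w).\tag{5}$$

While $d>d_*$, perform Steps 1–3 and then halve $d$.

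*Step 1: fit the site effects.* Put $\hat\gamma_1=0$. For $m\ne1$, minimize $\|b\|_1$ subject to

$$\Big\|N_m^{-1}\sum_jX_{mj}^\top\{y_{mj}-X_{mj}(\hat\theta_j+b)\}\Big\|_{(2g)}\le C(\rho_m+d),$$

and set $\hat\gamma_m=\mathcal H_{2g}(b)$.

*Step 2: combine residuals along each flow.* For each $(k,r)$ and $u\in U_{D_r}$, compute

$$T(u)=\sum_{c=(m,j)}\langle a_c,\ y_c-X_c(\hat\theta_j+\hat\gamma_m)\rangle.$$

Let $q_{k,r}$ minimize $\max_u|T(u)-\langle u,q\rangle|$ over $q\in\mathbb R^p$.

*Step 3: reconcile the scales.* For each $k$, find $b_k$ such that $|b_k-\hat\theta_k-q_{k,r}|_{[Ar]}\le\sqrt r\,B_r$ for all powers of two $r\le s$, where

$$B_r=CA(\varepsilon+\lambda d)+Cd\Big(\sqrt{g/r}\,\mathbf 1\{r>g\}+\sqrt{h/r}\,\mathbf 1\{r>h\}\Big).$$

Update $\hat\theta_k=\mathcal H_{3s}(b_0)+\mathcal H_{2h}(b_k-b_0)$.

Output the final $\hat\theta_k$, or zero if some program is infeasible.

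**Remark 2.1.** Each $a_c$ can be taken in the column space of $X_c$. The algorithm then needs only $X_c^\top X_c$ and $X_c^\top y_c$, which the sites send once. All programs are convex, and the running time is polynomial in $p^D$ and $\log(RN)$.

## 3 Theoretical guarantees

Fix $\kappa\ge4$ and $\eta\in(0,1)$. Constants depend only on $\kappa$ and $\eta$, and $p$ is sufficiently large.

**Condition 3.1.** Cells are independent. The rows of $X_c$ are i.i.d., with sub-Gaussian norm at most $\kappa$ and second-moment matrix $\Sigma_c\succeq I/\kappa$. Given the designs, the noise variables are independent and centered, with sub-Gaussian norm at most $\kappa$.

**Condition 3.2.** We have $1\le h\le s$, $\max(2,\log M)\le g\le s$, $K\le p$ and $Ms^2\le p^{1-\eta}$. The network is connected. For a large constant $C_0$,

$$n_{\min}\ge C_0\,\ell^2s^2L^2/D.$$

The matrices $\Sigma_c$ are unknown and unrelated, and their inverses need not be sparse. Connectivity of the populations to site 1 is needed for identifiability. For fixed $K$ and $D=s$, the last requirement is $n_{\min}\gtrsim s\log^2p$. For $D=1$ it is $n_{\min}\gtrsim s^2\log^2p$, which is comparable to the initialization conditions of Li, Cai and Duan.

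### 3.1 The minimax rate

**Theorem 3.1 (Upper bound).** Under Conditions 3.1 and 3.2, for every parameter in $\Theta(s,g,h)$, Algorithm 1 satisfies

$$\max_k\|\hat\theta_k-\theta_k\|_2^2\le C\,\Gamma_D^2\log p$$

with probability at least $1-1/p$.

**Theorem 3.2 (Lower bound).** Assume Condition 3.2 with $D=s$. For every estimator there is a Gaussian model satisfying Condition 3.1, with parameter in $\Theta(s,g,h)$, under which

$$\max_k\|\hat\theta_k-\theta_k\|_2^2\ge\frac{\Gamma^2}{C\log^2p}$$

with probability at least $1/10$. If the maximum in (4) is attained at some $r\le g$, the factor $\log^2p$ can be removed.

Together, the theorems identify $\Gamma^2$ as the minimax rate up to logarithmic factors. The lower bound allows individual records to be pooled. Restricting the sites to summary statistics therefore costs at most such factors.

### 3.2 Consequences for particular tables

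Give edge $c$ the resistance $1/n_c$. Let $\mathcal R_k$ be the effective resistance between population $k$ and site 1, that is, the minimum of $E(w)$ over $W(k,1)$.

**Corollary 3.1 (No small sites).** Assume Condition 3.2, and suppose $N_m\gtrsim N_1$ for all $m$. Then

$$\Gamma_D^2\asymp\frac{sL}N+\frac{hL}{\min_kN^{(k)}}+\frac{gL}{N_1}+\min(g,h)\,L\max_k\mathcal R_k.\tag{6}$$

For two populations, $\max_k\mathcal R_k\asymp1/N_1+1/\sum_m\min(n_{m0},n_{m1})$.

The first two terms recover (1) when the target is the smallest population. The last term is the price of confounding. With two populations and $g\ge h$, the target sample size $N^{(0)}$ is in effect replaced by $\sum_m\min(n_{m0},n_{m1})$. Target participants then count only to the extent that their own site also has source participants. The right side of (6) does not involve $D$, so polynomial time suffices when Condition 3.2 holds with $D=1$.

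**Corollary 3.2 (A biobank and many clinics).** Assume Condition 3.2 and $K=1$. Suppose site 1 holds at least half of all observations and contains only the source population.

(a) *Mixed clinics.* Suppose $h\le g$ and each other site has $n$ observations from each population. Then

$$\Gamma_D^2\asymp\frac{sL}N+\frac{hL}{N^{(0)}}+\max\Big(1,\frac hD\Big)\Big(\frac{gL}n\Big)^2.$$

(b) *Segregated clinics.* Suppose $g\le h$. Site 2 has $n'$ observations from each population, and each remaining site has $n\le n'$ target observations only. Then

$$\Gamma^2\asymp\frac{sL}N+\frac{hL}{N^{(0)}}+\frac{gL}{n'}+\min\Big\{\frac{hL}{n'},\ \frac{gL}{\sqrt{nn'}}+\Big(\frac{gL}n\Big)^2\Big\}.$$

In both cases the terms after the first two do not depend on the number of clinics. In (a), every clinic is perfectly balanced. Even so, the minimax rate stops improving at about $hn/(g^2L)$ clinics, beyond which the clinics must become larger. In (b), the floor depends on the size of the single mixed site.

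### 3.3 Generalized linear models

Suppose now that $\mathbb E(y\mid x)=\psi'(x^\top\beta_c)$ in cell $c$, and that the noise $y-\psi'(x^\top\beta_c)$ satisfies Condition 3.1. Assume that $\psi''$ is bounded by $\kappa$ and $\kappa$-Lipschitz, and that $\psi''(x^\top\beta_c)\ge1/\kappa$ almost surely. This includes logistic regression with risks bounded away from zero and one.

**Corollary 3.3.** Let $T=\lceil\log_2\log_2N\rceil$, and assume Condition 3.2 with $C_0$ replaced by $CT$. Suppose that separate data provide initial estimates with error at most $\kappa\sqrt{sL/n_{\min}}$ in every nonempty cell. Then a procedure with at most $T$ rounds of gradients and weighted Gram matrices attains

$$\max_k\|\hat\theta_k-\theta_k\|_2^2\le CT^2\,\Gamma_D^2\log p$$

with probability at least $1-2T/p$.

The initial accuracy is the usual rate of an $\ell_1$-penalized fit within one cell.

### 3.4 The role of computation

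In Corollary 3.2(a), the floor of the polynomial-time algorithm is $h$ times the minimax floor. The next theorem supports this gap in the low-degree framework (Kunisky, Wein and Bandeira, 2019). Let $P_0$ be the model in which all covariates and responses are independent standard normal variables.

**Theorem 3.3 (Low-degree lower bound).** Assume Condition 3.2, and fix $k$ and $r\le g$. There is a mixture $P$ of Gaussian models satisfying Condition 3.1, with parameters in $\Theta(s,g,h)$, such that $\|\theta_k\|_2\ge C^{-1}\min_{W(k,r)}\Phi_{r,D}$ almost surely and

$$\sup\{\mathbb E_PQ:\ Q\text{ is a polynomial of degree}\le D,\ \mathbb E_{P_0}Q^2\le1\}=1+o(1).$$

An estimator with error below half this signal would distinguish $P$ from $P_0$. The bound matches $\Gamma_D$ for every admissible table when $g=s$, and it matches the floor in Corollary 3.2(a). It concerns polynomials and is not a hardness result for all algorithms.

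## 4 Discussion

When sites differ, the value of a target participant depends on where the participant is recruited. Formula (4) can be evaluated for a proposed table before any data are collected. It shows when to recruit both populations at the same sites and when to concentrate recruitment in fewer sites.

Several limitations remain. The bounds differ by logarithmic factors, and the algorithm uses the sparsity levels as inputs. Cells smaller than Condition 3.2 allows can be discarded if the network stays connected, but we do not claim that this is optimal. The lower bounds are proved for linear regression only, and the low-degree bound only for scales $r\le g$. Finally, sharing summary statistics is not a formal privacy guarantee.

## Appendix A. Proofs of the upper bounds

We use a standard thresholding inequality. If $\theta$ is $j$-sparse, then

$$\|\mathcal H_j(b)-\theta\|_2\le2\|b-\theta\|_{(2j)}.\tag{7}$$

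**Lemma A.1.** The minimum in (4) is attained by a flow with $w_{+j}\ge0$, $w_{m+}\ge0$ and $\sum_c|w_c|\le2\ell$.

*Proof.* View $w_c$ as the flow from the population to the site. Decompose an optimal flow into cycles and simple paths from sources to sinks, each agreeing in sign with $w$ on every edge. Because $\sum_cw_c=1$, the paths from a population to a site have total weight at least one. Keep only these paths and rescale their total weight to one. The result lies in $W(k,r)$, and no $|w_c|$ or $|w_{m+}|$ has increased. Each path has at most $2\ell$ edges. ∎

For Corollary 3.3 we need a version of Theorem 3.1 that allows misspecification. Put $\Lambda=\ell\sqrt{s/D}$.

**Proposition A.2.** Suppose $y_c=X_c\beta_c+z_c+f_c$, where $f_c$ is arbitrary subject to

$$\|f_c\|_2\le\sqrt{n_c}\,(F\rho_m^2+\tau),\qquad F\ge1,\quad F\max_m\rho_m\le1.$$

Run Algorithm 1 with $\varepsilon=F\Gamma_D+\Lambda\tau$, and finish with Step 1 at $d=d_*$. Under Conditions 3.1 and 3.2, with probability at least $1-1/p$,

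$$\max_k\|\hat\theta_k-\theta_k\|_2\le d_*,\qquad\|\hat\theta_j+\hat\gamma_m-\beta_{mj}\|_2\le C(\rho_m+d_*)\quad\text{for all }m,j.$$

The constants do not depend on $F$. Theorem 3.1 is the case $F=1$, $\tau=0$.

*Proof.* **The good event.** Write $\hat\Sigma_c=X_c^\top X_c/n_c$. Bernstein's inequality and a union bound over nets give, with probability at least $1-p^{-2}$,

$$|v^\top(\hat\Sigma_c-\Sigma_c)v'|\le C\sqrt{sL/n_c},\qquad\Big\|\sum_jX_{mj}^\top z_{mj}\Big\|_\infty\le C\sqrt{N_mL}\tag{8}$$

for all cells, all sites and all $8s$-sparse unit vectors $v,v'$.

We next show that (5) is feasible. Consider $a_c=w_cX_c\Sigma_c^{-1}u/n_c$, for which $\xi_c=w_c(\hat\Sigma_c\Sigma_c^{-1}-I)u$ is centered. The same inequality and union bound give the first two constraints for all $u$, with probability at least $1-p^{-2}$.

For the third constraint, fix $u$ and a unit vector $v$. The variable $\langle v,\sum_j\xi_{mj}\rangle$ is a sum of independent centered subexponential variables with coefficients $w_c/n_c$. These coefficients have sum of squares $E_m$ and magnitude at most $\sqrt{E_m/n_{\min}}$. So for $x\le n_{\min}$, the variable exceeds $C\sqrt{xE_m}$ with probability at most $2e^{-x}$.

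Let $Z_m$ be the smallest $x\ge0$ such that

$$\Big\|\sum_j\xi_{mj}\Big\|_{(g)}\le2C\sqrt{(5gL+x)E_m},$$

capped at $n_{\min}/2$. A union bound over $v\in U_g$ gives $\mathbb P(Z_m>x)\le p^{-1}e^{-x}$, and hence $\mathbb Ee^{Z_m/2}\le1+1/p$. The $Z_m$ are independent and $M\le p$, so

$$\mathbb P\Big(\sum_mZ_m>20D_rL\Big)\le e\,p^{-10D_r}.$$

This survives a union bound over $k$, $r$ and $u$. Outside the exceptional event the cap is inactive. Cauchy–Schwarz and $\rho_m\le1$ then give

$$\sum_m\rho_m\Big\|\sum_j\xi_{mj}\Big\|_{(g)}\le C\sum_m\rho_m\sqrt{gLE_m}+C\sqrt{D_rLE}\le C\sqrt{D_r/r}\,\Phi_{r,D}(w).$$

Thus (5) is feasible. The vectors chosen by the algorithm depend only on the designs and satisfy $\sum_c\|a_c\|_2^2\le CE$. With probability at least $1-p^{-2}$, therefore,

$$\Big|\sum_c\langle a_c,z_c\rangle\Big|\le C\sqrt{D_rLE}\quad\text{for all }k,r,u.\tag{9}$$

The rest of the proof is deterministic on these events.

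**The induction.** Write $\Delta_j=\theta_j-\hat\theta_j$. At every iteration $\Delta_j$ is $8s$-sparse and $\Delta_j-\Delta_k$ is $6h$-sparse. Suppose $\max_j\|\Delta_j\|_2\le d$ with $d\ge d_*$. We show that Steps 1–3 reduce this bound to $d/2$.

*Step 1.* At $b=\bar\gamma_m$, the residual in cell $(m,j)$ is $z_c+f_c+X_c\Delta_j$. By (8) and $\tau\le d$, the vector $\bar\gamma_m$ is feasible.

Let $\zeta$ be the difference between $\bar\gamma_m$ and the minimizer. The $\ell_1$-norm of $\zeta$ off the support of $\bar\gamma_m$ is at most its $\ell_1$-norm on that support. Sorting the entries therefore splits $\zeta$ into $2g$-sparse blocks whose Euclidean norms sum to at most $3\|\zeta\|_2$. By (8) and the feasibility of both vectors,

$$\frac{\|\zeta\|_2^2}{2\kappa}\le\zeta^\top\Big(\sum_j\frac{n_{mj}}{N_m}\hat\Sigma_{mj}\Big)\zeta\le C(\rho_m+d)\|\zeta\|_2.$$

By (7), the vector $\zeta_m=\bar\gamma_m-\hat\gamma_m$ satisfies

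$$\|\zeta_m\|_0\le4g,\qquad\|\zeta_m\|_2\le C(\rho_m+d),\qquad\zeta_1=0.\tag{10}$$

*Step 2.* Expanding the residuals gives

$$T(u)=\langle u,\Delta_k+Y\rangle+\sum_c\langle\xi_c,\Delta_j+\zeta_m\rangle+\sum_c\langle a_c,z_c+f_c\rangle,$$

where

$$Y=\sum_jw_{+j}(\Delta_j-\Delta_k)+\sum_{m\ne1}w_{m+}\zeta_m.$$

The first sum in $Y$ vanishes if $r\le h$, and the second vanishes if $r\le g$. Lemma A.1, (10) and the third term of (3) give

$$\|Y\|_1\le C\sqrt r\,\Gamma_D+Cd\big(\sqrt g\,\mathbf 1\{r>g\}+\sqrt h\,\mathbf 1\{r>h\}\big).\tag{11}$$

By (5), (10) and $\sum_c|w_c|\le2\ell$,

$$\Big|\sum_c\langle\xi_c,\Delta_j+\zeta_m\rangle\Big|\le C\sqrt{D_r/r}\,\Gamma_D+C\ell d\sqrt{sL/n_{\min}}.$$

Cauchy–Schwarz gives $\rho_m^2\sum_j|w_{mj}|\le\rho_m\sqrt{gLE_m}$. Hence

$$\Big|\sum_c\langle a_c,f_c\rangle\Big|\le CF\sqrt{D_r/r}\,\Gamma_D+C\ell\tau.$$

Combining these bounds with (9) and $r/D_r\le s/D$ yields

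$$|T(u)-\langle u,\Delta_k+Y\rangle|\le C\sqrt{D_r/r}\,(\varepsilon+\lambda d).$$

The minimizer $q_{k,r}$ fits $T$ at least as well as $\Delta_k+Y$ does. So $e=q_{k,r}-\Delta_k-Y$ satisfies $\|e\|_{(D_r)}\le C\sqrt{D_r/r}\,(\varepsilon+\lambda d)$. It follows that $\|e\|_{(r)}\le C(\varepsilon+\lambda d)$ and $|e|_{[Ar]}\le CA\sqrt r\,(\varepsilon+\lambda d)$. Together with (11), this gives

$$|q_{k,r}-\Delta_k|_{[Ar]}\le\sqrt r\,B_r.$$

*Step 3.* The last display shows that $\theta_k$ is feasible. Hence $|b_k-\theta_k|_{[Ar]}\le2\sqrt r\,B_r$ at every scale.

The $A$ largest entries of $b_k-\theta_k$ have sum of squares at most $4B_1^2$. Entries of rank $Ar+1,\dots,2Ar$ are at most $2B_r/(A\sqrt r)$, so their sum of squares is at most $4B_r^2/A$. There are $O(L)$ scales, and $\sum_{r>g}g/r$ and $\sum_{r>h}h/r$ are at most 2 over powers of two. Therefore

$$\|b_k-\theta_k\|_{(As)}^2\le CA^2L(\varepsilon^2+\lambda^2d^2)+Cd^2/A,$$

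with $C$ independent of $A$.

The vector $\theta_0$ is $3s$-sparse and $\theta_k-\theta_0$ is $2h$-sparse. By (7), the updated error is at most $6\max_k\|b_k-\theta_k\|_{(As)}$. Condition 3.2 gives $L\lambda^2\le1/C_0$. Choose $A$ large and then $C_0$ large. The updated error is then at most $C_1\sqrt L\,\varepsilon+d/4$ for a constant $C_1$. With $d_*=4C_1\sqrt L\,\varepsilon$, this is at most $d/2$.

The induction gives the first claim, and (10) gives the second. ∎

**Proof of Corollary 3.3.** Split every cell into $T$ folds of equal size, discarding remainders. By (3), the value of $\Gamma_D$ for one fold is at most $2T\Gamma_D$. In this proof $\rho_m$ refers to one fold.

Suppose the current estimates satisfy $\|b_c-\beta_c\|_2\le C(\rho_m+d_t)$, starting from $d_0=\kappa\sqrt{sL/n_{\min}}$. On a fresh fold, put $W_i=\max\{\psi''(x_i^\top b_c),1/\kappa\}$ and

$$\tilde x_i=\sqrt{W_i}\,x_i,\qquad\tilde y_i=\tilde x_i^\top b_c+\frac{y_i-\psi'(x_i^\top b_c)}{\sqrt{W_i}}.$$

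By the Lipschitz assumption,

$$\tilde y_i=\tilde x_i^\top\beta_c+z_i/\sqrt{W_i}+f_i,\qquad|f_i|\le C\{x_i^\top(b_c-\beta_c)\}^2.$$

Given the earlier folds, Condition 3.1 holds for these data with a larger constant.

A vector of $n$ independent variables with sub-Gaussian norm $\sigma$ has $\ell_4$-norm at most $C\sigma(n^{1/4}+\sqrt L)$ with probability at least $1-p^{-4}$. Each cell of a fold has at least $L^2$ observations. So the assumption of Proposition A.2 holds with a constant $F$ and $\tau=Fd_t^2$. The proposition returns new estimates with

$$d_{t+1}=C_2\sqrt L\,(T\Gamma_D+\Lambda d_t^2).$$

Stop after the first round that begins with $\Lambda d_t^2\le T\Gamma_D$. Its output has the claimed error. Before that round, $x_t=2C_2\sqrt L\,\Lambda d_t$ satisfies $x_{t+1}\le x_t^2$, and Condition 3.2 gives $x_0\le1/2$. Since $\Lambda d_t^2\le x_t^2$ and $\Gamma_D\ge1/N$, the procedure stops within $T$ rounds. ∎

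## Appendix B. Proofs of the lower bounds

### B.1 From flows to potentials

Fix $k$, $r$ and $D$, and let $V=\min_{W(k,r)}\Phi_{r,D}$.

**Lemma B.1.** There are numbers $\phi_j,\chi_m,t_c,t'_c$ with $\phi_k=V$ and $\chi_1=0$ such that

1. $\phi_j+\chi_m=t_c+t'_c$ for each nonempty cell $c=(m,j)$;
2. $\sum_cn_ct_c^2\le rL$, and $\sum_jn_{mj}(t'_{mj})^2\le(r/D_r)\,gL\rho_m^2$ for each $m$;
3. all $\phi_j$ are equal if $r>h$, and $|\chi_m|\le\sqrt{g/r}\,\rho_m$ if $r>g$.

*Proof.* The first two terms of (3) are the maxima of $\sum_cw_ct_c$ and $\sum_cw_ct'_c$ under the constraints in item 2. If $r>g$, the third term is the maximum of $-\sum_m\chi_mw_{m+}$ under item 3. If $r\le g$, unrestricted multipliers $\chi_m$ enforce $w_{m+}=0$ for $m\ne1$. The remaining constraints are enforced by the term $\phi_k-\sum_j\phi_jw_{+j}$, with equal multipliers if $r>h$.

The objective is finite and convex, and the constraints are affine and feasible. So strong duality holds and the dual optimum is attained. Minimizing the Lagrangian over $w$ forces item 1 and leaves the value $\phi_k$. ∎

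By Condition 3.2, $|t_c|$ and $|t'_c|$ are at most $\sqrt{sL/n_{\min}}$. Summing along paths from site 1 shows that $|\phi_j|\le1$ and $|\chi_m|\le1$.

### B.2 The hard models

Let $c_0>0$ be a small constant. Put $\sigma=c_0^2$ if $r\le g$, and $\sigma=c_0^2/L$ if $r>g$. Put $r'=\lceil r/2\rceil$ and $g'=\lfloor g/2\rfloor$.

Split the coordinates into two blocks, each of size at least $p/3$. Let $u$ be an $r'$-sparse unit vector in the first block. Independently for each site, let $v_m$ be the normalized indicator of a uniform $g'$-subset of the second block. Set

$$\beta_{mj}=\sigma(\phi_j+\chi_m)u+c_0\rho_mv_m,\qquad\Sigma_c=I-b_c(uv_m^\top+v_mu^\top),\qquad b_c=\frac{\sigma t'_c}{c_0\rho_m}.\tag{12}$$

The covariates are $N(0,\Sigma_c)$. The noise is Gaussian, with variance chosen so that $\operatorname{Var}(y)=1$. Since $|b_c|\le c_0$ and $\|\beta_c\|_2\le3c_0$, Condition 3.1 holds and the noise variance is at least $1/2$.

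Assign $\sigma\phi_ju$ to $\delta_j$ if $r\le h$, and to $\mu$ otherwise. Assign the remaining terms to $\gamma_m$. If $r\le g$, the parameter lies in $\Theta(s,g,h)$ because $r'+g'\le g$. The case $r>g$ is repaired in Section B.3.

The choice of $b_c$ removes $t'_c$ from the covariance between $x$ and $y$ in direction $u$:

$$\Sigma_c\beta_c=\sigma t_cu+\nu_cv_m,\qquad\nu_c=c_0\rho_m(1-b_c^2)-\sigma b_ct_c.$$

Lemma B.1 and the bound $(r/D_r)t_c^2\le1$ give

$$\sum_jn_{mj}b_{mj}^2\le c_0^2(r/D_r)gL,\qquad\sum_jn_{mj}\nu_{mj}^2\le4c_0^2gL.\tag{13}$$

Thus $(x,y)\sim N(0,I+G_c)$. The matrix $G_c$ acts on the span of $u$, $v_m$ and the response coordinate, where it equals

$$\tilde G_c=\begin{pmatrix}0&-b_c&\sigma t_c\\-b_c&0&\nu_c\\\sigma t_c&\nu_c&0\end{pmatrix},\qquad\|\tilde G_c\|\le\frac12.$$

Take two draws $(u,v)$ and $(u',v')$, with $\alpha_0=\langle u,u'\rangle\ge0$ and $\alpha_m=\langle v_m,v'_m\rangle$. Let $\mathcal L$ and $\mathcal L'$ be their likelihood ratios with respect to $P_0$. For one observation, Gaussian integration gives the inner product $\det(I-G_cG'_c)^{-1/2}$. This equals $\det(I-S_c^2)^{-1/2}$, where

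$$S_c=O_m^{1/2}\tilde G_cO_m^{1/2},\qquad O_m=\operatorname{diag}(\alpha_0,\alpha_m,1).$$

Since $\|S_c\|\le1/2$, for $0\le x\le1$ we have

$$\Psi(x):=\prod_c\det(I-x^2S_c^2)^{-n_c/2}\le e^{x^2Z},\qquad Z=\sum_cn_c\operatorname{tr}S_c^2,\tag{14}$$

and $\mathbb E_{P_0}\mathcal L\mathcal L'=\Psi(1)$.

Let $J$ be the sum over sites of the overlaps between the supports of $v_m$ and $v'_m$. We have $\operatorname{tr}S_c^2=2(b_c^2\alpha_0\alpha_m+\sigma^2t_c^2\alpha_0+\nu_c^2\alpha_m)$. So (13) gives

$$Z\le2\sigma^2rL\alpha_0+Cc_0^2L\{1+(r/D_r)\alpha_0\}J.\tag{15}$$

A hypergeometric moment generating function is bounded by the corresponding binomial one. Therefore

$$\mathbb E\,p^{\eta J/2}\le\exp(3Ms^2p^{\eta/2-1})=1+o(1).\tag{16}$$

### B.3 Proof of Theorem 3.2

Take $D=s$, and take $(k,r)$ attaining the maximum in (4), so that $V=\Gamma$. We draw $u$ uniformly from a set $\mathcal U$ of unit vectors with pairwise distances at least one.

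- If $r\le g$, use normalized indicators of $r'$-subsets with pairwise overlaps at most $r'/2$. Greedy packing gives $\log|\mathcal U|\ge r'L/5$.
- If $r>g$, use vectors with entries $\pm1/\sqrt{r'}$ on one fixed support. The Gilbert–Varshamov bound gives $\log|\mathcal U|\ge r'/8$.

In both cases $|\mathcal U|\ge2$, and $2\sigma^2rL\le\frac14\log|\mathcal U|$ for small $c_0$.

Let $P_u$ be the mixture of (12) over the $v_m$. Equations (14)–(16) with $\alpha_0=1$ give

$$\mathbb E_{P_0}(dP_u/dP_0)^2\le(1+o(1))|\mathcal U|^{1/4}.$$

Let $\mathcal A_u$ be the event that the first block of $\hat\theta_k$ is at distance less than $\sigma V/2$ from $\sigma Vu$. These events are disjoint. Two applications of Cauchy–Schwarz give

$$\frac1{|\mathcal U|}\sum_uP_u(\mathcal A_u)\le(1+o(1))|\mathcal U|^{-3/8}<0.8.\tag{17}$$

The same bound holds for randomized estimators. This proves the theorem when $r\le g$.

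Now let $r>g$. The vectors $\sigma\chi_mu$ may have too many nonzero entries to be site effects. We replace them by sparse random vectors that give almost the same experiment, up to a randomization.

Fix $m\ne1$. The nonzero entries of $\sigma\chi_mu$ equal $\pm x_0$, where $x_0=\sigma|\chi_m|/\sqrt{r'}$. Put $x_*=\frac15\sqrt{L/N_m}$ and $Q=\lceil2L\rceil$. Lemma B.1 gives $x_0/x_*\le Cc_0^2g/(rL)\le1/2$. By Bernstein's inequality for derivatives of polynomials, every polynomial $f$ of degree at most $Q$ satisfies

$$|f(x_0)-f(-x_0)|\le\frac{4Qx_0}{x_*}\max_{|x|\le x_*}|f(x)|.$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\lambda_+-\lambda_-$ on $[-x_*,x_*]$ of total variation at most $4Qx_0/x_*$. The functional vanishes on constants. So $\lambda_+$ and $\lambda_-$ have a common mass $z\le Cc_0^2g/r$.

Write $\mathsf D_x$ for the point mass at $x$. The probability measures

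$$\pi_+=\frac{\mathsf D_{-x_0}+\lambda_+}{1+z},\qquad\pi_-=\frac{\mathsf D_{x_0}+\lambda_-}{1+z}$$

have the same first $Q$ moments. Add an independent draw from $\pi_+$ to each entry $+x_0$ of the site effect, and an independent draw from $\pi_-$ to each entry $-x_0$. Keep the covariate laws and noise variances unchanged.

Each resulting entry is nonzero with probability at most $z$. For small $c_0$, the probability that some site has more than $g'$ nonzero entries in the first block is at most

$$M\max_m(er'z/g')^{g'}\le Me^{-3g}\le e^{-4}.$$

Outside this event, the parameter lies in $\Theta(s,g,h)$.

Compare this experiment with one in which all added variables are drawn from $\pi_+$. Suppose two laws on $[-B,B]$ share $Q$ moments. A Hermite expansion bounds the total variation distance between their convolutions with $N(0,1)$ by

$$\Big(\sum_{i>Q}B^{2i}/i!\Big)^{1/2}$$

(Wu and Yang, 2020). With probability $1-o(1)$, every column of every site's design has squared norm at most $2N_m$. Condition on the designs and standardize the noise. One added variable then shifts a standard Gaussian vector along a line, by at most $B=\frac25\sqrt L$. Changing its law therefore costs at most $2^{-Q}$ in total variation. Changing the variables one at a time costs at most $Ms\,2^{-Q}=o(1)$ in total.

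In the comparison experiment, the added vectors have a known law and are independent of $u$, the $v_m$ and the designs. That experiment can be simulated from (12) by adding $X_c$ times these vectors to the responses. Hence (17) applies to it. The estimand $\theta_k$ is unchanged, because site 1 was not modified.

The average probability of having a valid parameter and error at least $\sigma V/2$ is therefore at least $0.2-e^{-4}-o(1)>0.1$. ∎

### B.4 Proof of Theorem 3.3

Use (12), with $u$ the normalized indicator of a uniform $r'$-subset of the first block. Then $\|\theta_k\|_2\ge c_0^2V$. Let $I=r'\alpha_0$ be the overlap of two independent draws. By (15),

$$Z\le Cc_0^2L(I+J+IJ/D)\le p^2.$$

The Ornstein–Uhlenbeck operator with correlation $x$ maps the likelihood ratio of $N(0,\mathrm{Id}+G)$ to that of $N(0,\mathrm{Id}+x^2G)$. So the coefficient of $x^i$ in $\Psi(x)$ is the inner product of the degree-$i$ Hermite components of $\mathcal L$ and $\mathcal L'$. These coefficients are nonnegative by the product form in (14). The square of the supremum in the theorem is the expected sum of the coefficients of degree at most $D$.

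This sum is at most $x^{-D}e^{x^2Z}$ for every $x\in(0,1]$. We consider two cases.

- If $I+J\le4D/\eta$, take $x=1$. For small $c_0$ the bound is at most $p^{\eta(I+J)/2}$.
- If $I+J>4D/\eta$, take $x=1/p$. The bound is at most $ep^D\le p^{\eta(I+J)/2}$.

The argument for (16) shows that $\mathbb E\,p^{\eta(I+J)/2}=1+o(1)$. The constant polynomial shows that the supremum is at least one. ∎

## Appendix C. Evaluation of the formula

**Proof of Corollary 3.1.** The minimum of $E(w)$ over $W(k,r)$ is

- $\mathcal R_k$ if $r\le\min(g,h)$;
- $1/N^{(k)}$ if $g<r\le h$;
- $1/N_1$ if $h<r\le g$;
- $1/N$ if $r>\max(g,h)$.

The last three values follow from Cauchy–Schwarz. Also $\mathcal R_k\ge\max(1/N_1,1/N^{(k)})$. Taking $r=s$, $h$, $g$ and $\min(g,h)$ gives the lower bound in (6).

For the upper bound, take an energy-minimizing flow with the properties in Lemma A.1. The second term of (3) is at most $2\lambda\max_m\rho_m$, and the third is at most $\max_m\rho_m$. Both are $O(\rho_1)$.

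For $K=1$, the resistance between the two populations is $\{\sum_mn_{m0}n_{m1}/N_m\}^{-1}$. The last claim follows from the triangle inequality for effective resistance. ∎

**Proof of Corollary 3.2.** If $k=1$ or $r>h$, the flow $w_{11}=1$ is admissible and has squared cost $O(sL/N)$. Moreover, $\Gamma_D^2\ge sL/N$ always holds. It remains to consider $k=0$ and $r\le h$.

(a) The constraints force $w_{11}=1$ and $w_{m0}=-w_{m1}$ for $m\ge2$, with $\sum_mw_{m0}=1$. Equal weights are optimal by symmetry and convexity. Substitution in (3) at $r=h$ gives the claim.

(b) Let $x$ be the total flow into the target-only clinics. We may spread it equally among them. If $r\le g$, then $x=0$, and the largest squared cost has order $gL/n'$.

If $g<r\le h$, cell $(2,0)$ carries the flow $1-x$, which can be routed through the source population to site 1. The squared cost has order

$$(1-x)^2\frac{rL}{n'}+x^2\Big\{\frac{rL}{(M-2)n}+\Big(\frac{gL}n\Big)^2+\frac{g^2L}{rn}\Big\}.$$

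Its minimum over $x$ has the order of the smaller of the two coefficients. For the first two terms in braces, the worst scale is $r=h$. For the third, it is $r\asymp\min(h,g\sqrt{n'/n})$. ∎
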